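# Honest intervals for the log odds ratio when most tables contain one subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mantel–Haenszel and conditional methods allow arbitrary margins but discard tables with one subject. Pooling uses these tables but has to trust the margins. We ask how many subjects must be placed in larger tables before pooling can be made safe. The table sizes are fixed independently of a random covariate, and the cell probabilities are bounded away from zero. For every list of sizes, we determine up to constants how short a confidence interval can be at smooth margins if it is valid for all measurable margins. Suppose that $M$ of $S\ge 2M$ subjects are available for tables of size at least two. For a common odds ratio, with length measured at constant margins, the best order is $M^{-1/2}$ for bounded sizes, $S^{-1/2}+M^{-2/3}$ for equal sizes, and $S^{-1/2}+(\log M)^2/M$ for unrestricted sizes. For a log odds-ratio function with two bounded derivatives, a Lipschitz design density, and length measured at Lipschitz margins, the orders are $M^{-2/5}$, $S^{-2/5}+M^{-1/2}$ and $S^{-2/5}+\{(\log M)^2/M\}^{2/3}$.

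*Keywords:* Honest confidence interval; Mantel–Haenszel estimator; Odds ratio; Sparse data

## 1. Introduction

The odds ratio of a series of $2\times2$ tables can be estimated by comparing subjects within tables (Mantel and Haenszel, 1959; Breslow, 1981; Hanfelt and Liang, 1998) or by adding the tables together. Chen, Shi and Gao (2011) gave kernel versions of both methods. Their table $i$ has $N_i$ subjects, is observed at a random point $T_i$, and has log odds ratio $g(T_i)$. The table-wise equation based estimator (TWEE) smooths the products $n_{11i}n_{22i}$ and $n_{12i}n_{21i}$. Its theory requires $N_i\ne1$, since both products vanish in a table with one subject, which we call a *singleton*. The cross-table-wise equation based estimator (CTWEE) smooths the four cells separately. It uses singletons fully, but it is confounded if the margins vary between neighbouring tables.

Can a few larger tables justify pooling many singletons, and if so, how large should they be? We call an interval *honest* if it has the stated coverage for all margins, however irregular. We ask how short an honest interval can be when the margins happen to be smooth.

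Related results suggest a negative answer. Honest intervals usually cannot adapt to smoothness (Low, 1997; Cai and Low, 2004). Chen, Zhang and Ye (2021) showed that a large, possibly confounded sample cannot in general shorten the interval from a small experiment by more than a constant factor. Here the answer is positive, because the bias of pooling is controlled by the *variances* of the two margins, and small variances can be verified cheaply.

Table 1 gives the best attainable orders, under the assumptions in the Appendix. An interval that ignores the singletons, as the Mantel–Haenszel and conditional intervals do, cannot improve on the first row, whatever the table sizes. In the last row, the pooled rate for a common odds ratio is reached with only $M\asymp S^{1/2}\log^2S$, and this order is necessary.

**Table 1.** Best order of the length of an honest interval, with $S-M\ge M$ singletons and at most $M$ other subjects.

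| Sizes of the other tables | Common odds ratio, at constant margins | $g(t)$, at Lipschitz margins |
|---|---|---|
| Bounded | $M^{-1/2}$ | $M^{-2/5}$ |
| Equal, best size | $S^{-1/2}+M^{-2/3}$ | $S^{-2/5}+M^{-1/2}$ |
| Unrestricted | $S^{-1/2}+(\log M)^2/M$ | $S^{-2/5}+\{(\log M)^2/M\}^{2/3}$ |

The main step concerns testing the homogeneity of binomial proportions. Kania, Wasserman and Balakrishnan (2025) obtained minimax rates for equal numbers of trials and 1-Wasserstein separation. Jamieson, Haas and Recht (2016) and Lee and Valiant (2021) studied related problems with sequential sampling. Dividing a budget over dyadic scales is familiar in property testing (Goldreich, 2014; Levi, Ron and Rubinfeld, 2014). For budgeted replication see also arXiv:2612.50815 and the goodness-of-fit result of Dewasurendra cited there, which concerns optimal cost up to logarithmic factors. We need separation in variance and arbitrary unequal sizes, and we lose no logarithmic factor. To our knowledge, this bound and its consequences for the odds ratio are new. Our least favourable margins are sparse mixtures in the manner of Ingster (1997), and our test is obtained by the convexity argument of Goldenshluger, Juditsky and Nemirovski (2015).

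Section 2 constructs two intervals and shows that the better one is optimal for every list of sizes. Section 3 optimizes the sizes, and Section 4 discusses the scope of the results. The assumptions, lemmas and proofs are in the Appendix.

## 2. Honest intervals

Let $p(x)$ be the table of cell probabilities at $x\in[0,1]$. Its margins are $a=p_{11}+p_{12}$ and $b=p_{11}+p_{21}$. We treat two problems together. The index $d=1$ refers to a smooth function $g$ at an interior point $t$, and $d=0$ refers to a constant $g$.

The model $\mathcal P$, given by Assumptions 1–4, allows measurable margins and has $|g|\le B$ for a known $B\geq 4$. In the submodel $\mathcal P_0$, given by Assumption 5, the margins are Lipschitz if $d=1$ and constant if $d=0$.

Fix $\alpha\in(0,1/4)$. A possibly randomized interval $I$ is honest if $P\{g(t)\in I\}\ge1-\alpha$ for all $P\in\mathcal P$. Define
$$\mathcal L:=\inf\{l:\ \text{some honest } I \text{ has } P(|I|\le l)\ge1-\alpha \text{ for all } P\in\mathcal P_0\}.$$
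Let $n_1$ be the number of singletons and $M:=\sum_{N_i\ge2}N_i$. We write $r$ for a target accuracy and put $h:=\sqrt r$. The positive constants $c,C,A,r_0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend at most on $\alpha$, $B$ and $t$.

### 2.1. Table-wise interval

For $N_i\ge2$ put
$$U_i:=\frac{n_{11i}n_{22i}}{N_i(N_i-1)},\qquad V_i:=\frac{n_{12i}n_{21i}}{N_i(N_i-1)}.$$
Take weights $k_i=N_i$ if $d=0$ and $k_i=\min(N_i,r^{-2})$ if $d=1$, and define
$$D(r):=r^2\sum_{N_i\ge2}k_i\le Mr^2.$$
For a window $W$, with sums over the tables having $N_i\ge2$ and $T_i\in W$, let
$$\hat g_W:=\log\frac{\sum k_iU_i}{\sum k_iV_i},\qquad \hat x_W:=\frac{\sum k_iT_iV_i}{\sum k_iV_i}.$$
If $d=0$, put $\tilde g:=\hat g_{[0,1]}$. If $d=1$, let $\tilde g$ be the value at $t$ of the line through the points $(\hat x_W,\hat g_W)$ for $W=[t-2h,t-h]$ and $W=[t+h,t+2h]$. This is a variant of the TWEE in which interpolation removes the first-order bias caused by irregular margins. Throughout, an interval that is undefined on the observed data is replaced by $[-B,B]$.

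**Theorem 2.1.** *Under Assumptions 1–4 there are $A,C,r_0$ such that $\tilde g\pm Cr$ is honest whenever $r\le r_0$ and $r^{d/2}D(r)\ge A$.*

### 2.2. Cross-table-wise interval with a check of the margins

Let $W=[t-h,t+h]$ if $d=1$ and $W=[0,1]$ if $d=0$. Add up the singletons in $W$. Let $\hat g$ be the log odds ratio of the resulting table and $\hat a,\hat b$ its marginal proportions. Thus $\hat g$ is the CTWEE of the singletons with a uniform kernel.

The other tables are used only for a check. With $r_1:=(2B+2)^2r$ and the absolute constant $C_0$ of Lemma 2, test
$$(a-\hat a)^2\le r_1\ \text{on } W\qquad\text{against}\qquad E[\{a(T)-\hat a\}^2\mid T\in W]\ge C_0r_1$$
by the test of Lemma 3, and do the same for $b$. If both tests accept, report $\hat g\pm Cr$. Otherwise report $[-B,B]$.

The power of the check is governed by
$$\phi_N(u):=(1+u)^N-1-Nu,\qquad \lambda_N(r,u):=\min\Big\{\frac ru,\ \frac{r^2}{u^2}\phi_N(u)\Big\},$$
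$$\Lambda(r):=\min_{r\le u\le1}\sum_{i=1}^n\lambda_{N_i}(r,u).$$
A variance of order $r$ arises when a fraction $r/u$ of the tables have margins displaced by $\sqrt u$. The quantity $\lambda_N(r,u)$ measures what one table of size $N$ reveals about this, and $\Lambda$ selects the least visible displacement. Note that $\lambda_1=0$.

**Theorem 2.2.** *Under Assumptions 1–4 there are $A,C,r_0$ with the following property. If $r\le r_0$ and $r^{d/2}\min\{n_1r^2,\Lambda(r)\}\ge A$, then the checked interval is honest, and its length is at most $2Cr$ with probability at least $1-\alpha$ for every $P\in\mathcal P_0$.*

With a stronger check the ordinary normal interval can be kept. Let $I_{\rm W}$ be the level $1-\alpha$ interval of Woolf (1955) for the pooled singleton table. Its centre is $\hat g$, and its squared standard error is the sum of the reciprocal cell counts.

**Theorem 2.3.** *Suppose that Assumptions 1–4 hold and that, along a sequence of designs,*
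$$r\to0,\qquad n_1r^{1+d/2}\to\infty,\qquad n_1r^{2+d/2}\to0,\qquad r^{d/2}\Lambda(r)\to\infty .$$
*Report $I_{\rm W}$ if both tests accept and $[-B,B]$ otherwise. Then the coverage is at least $1-\alpha-o(1)$ uniformly on $\mathcal P$, and $I_{\rm W}$ is reported with probability tending to one uniformly on $\mathcal P_0$.*

**Remark 1.** For $d=1$ the two middle conditions read $n_1h^3\to\infty$ and $n_1h^5\to0$. If $M=o(n_1)$, then $I_{\rm W}$ has, on $\mathcal P_0$, the first-order length given by Theorem 2.2 of Chen, Shi and Gao (2011) for the uniform kernel.

### 2.3. The optimal length

Define
$$J(r):=D(r)+\min\{n_1r^2,\Lambda(r)\},\qquad r_*:=\inf\{r\in(0,1]:\ r^{d/2}J(r)\ge1\},$$
with $r_*=1$ if the set is empty.

**Theorem 2.4.** *Under Assumptions 1–5, for $d\in\{0,1\}$ and all $n,N_1,\dots,N_n$,*
$$cr_*\le\mathcal L\le Cr_* .$$
*The lower bound holds even if the length is required to be small only at $a\equiv b\equiv1/2$, $g\equiv0$ and the uniform design density.*

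Taking $n_1=0$ shows that, for $M\ge2$, an honest interval that ignores the singletons needs length of order at least $M^{-2/(4+d)}$.

## 3. Choice of the table sizes

Suppose now that there are $n_1$ singletons, that at most $M$ further subjects may be arranged in tables of size at least two, and that $2\le M\le n_1$. Put $S:=n_1+M$.

**Theorem 3.1.** *Suppose that Assumptions 1–5 hold.*

*(a) Uniformly in $K\ge2$, the minimum of $\mathcal L$ over arrangements with all sizes at most $K$ is of order*
$$\{\min(S,MK)\}^{-2/(4+d)}+\Big\{\frac{(\log M)^2}{M}\Big\}^{2/(2+d)}.$$

*(b) The minimum over arrangements in which all non-singleton tables have the same size is of order*
$$S^{-2/(4+d)}+M^{-2/(3+d)}.$$

Table 1 follows from (b), and from (a) with $K$ fixed and with $K=M$. For the function $g$, the pooled rate $S^{-2/5}$ requires $M$ of order $S$ with bounded sizes, $S^{4/5}$ with equal sizes, and $S^{3/5}\log^2S$ with unrestricted sizes.

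When the sizes are unrestricted, the optimal order is attained by a *dyadic design*. Put $\ell:=\log(1/r)$ and let $R\ge1$. For each $\tau=2^{-s}\in(r/2,1]$, take
$$\lceil 2R\tau/r\rceil\ \text{ tables of size }\ \lceil4\ell/\tau\rceil. \tag{1}$$
Lemma 4 shows that, for small $r$, this design has $\Lambda(r)\ge R$ and uses $O(R\ell^2/r)$ subjects. We take $R=r^{-d/2}$. Letting $Rr^{d/2}$ grow slowly gives the condition of Theorem 2.3 instead. In particular, if $M/(S^{1/2}\log^2S)\to\infty$, Woolf's interval for a common odds ratio can be made asymptotically honest while remaining unchanged, with probability tending to one, at constant margins.

**Remark 2.** For design (1) with $R=r^{-d/2}$, the test of tolerance $r$ can be made explicit. Reject if some table of level $\tau$ in $W$ has a row proportion more than $3\sqrt\tau$ from $\hat a$.

Indeed, by Hoeffding's inequality, all $O(r^{-3/2})$ row proportions are within $\sqrt\tau$ of their conditional means with probability $1-O(r^6)$. On this event the test accepts if $\xi:=a-\hat a$ has $\xi^2\le r$ on $W$. It rejects if some table in $W$ has $\xi^2(T_i)>16\tau$. Since $\sum_\tau\tau1\{\xi^2>16\tau\}\ge\xi^2/32-r/2$, the expected number of such tables is at least $c\{E(\xi^2\mid T\in W)/r-16\}$. As the tables are independent, one is present with high probability once $E(\xi^2\mid T\in W)/r$ is a large constant.

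## 4. Discussion

With bounded table sizes, singletons cannot improve the order of an honest interval. With very unequal sizes, a vanishing fraction of the subjects can justify pooling all the rest. The check uses only the margins of the larger tables, which a conditional analysis sets aside.

Two restrictions should be kept in mind. First, the sizes are independent of the $T_i$, as in Chen, Shi and Gao (2011), so the large tables are representative of the singletons. Second, the gain occurs on $\mathcal P_0$, and we do not determine the best length at margins of intermediate regularity. In practice a failed check should lead to a table-wise interval, with the error probability divided between the two procedures. The constants have not been optimized, and finite-sample performance has not been studied.

## Appendix

Fix a known $B\ge4$ and $t\in(0,1)$.

**Assumptions:**

1. The $T_i$ are independent with a $B$-Lipschitz density $f$ on $[0,1]$, and $1/B\le f\le B$.
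2. The $N_i$ are fixed. Given the $T_i$, the tables are independent and multinomial $\{N_i;p(T_i)\}$.
3. The margins $a,b$ are measurable, with values in $[1/B,1-1/B]$.
4. If $d=1$, then $g$ is twice differentiable and $|g|,|g'|,|g''|\le B$. If $d=0$, then $g$ is a constant in $[-B,B]$.
5. (For $\mathcal P_0$ only.) The margins are $B$-Lipschitz if $d=1$ and constant if $d=0$.

With the margins fixed, the derivative of the log odds ratio in $p_{11}$ is $\sum 1/p_{jk}>0$. Hence $p=\Pi(a,b,g)$ for a smooth map $\Pi$, and by compactness all cells are at least $c$.

For two laws, write $\rho$ for the Hellinger affinity and $H^2:=1-\rho$. Their total variation distance is at most $\sqrt{2H^2}$. The definitions also give
$$\Lambda(\kappa r)\ge\kappa\Lambda(r),\qquad (\kappa r)^{d/2}J(\kappa r)\ge\sqrt\kappa\, r^{d/2}J(r)\qquad(1\le\kappa\le1/r). \tag{2}$$

**Lemma 1.** *Let $W$ be the window of Section 2.2, let $r\le r_0$, and let bars and variances refer to the law of $T$ given $T\in W$. The log odds ratio of $\bar p$ differs from $g(t)$ by at most $C(r+\operatorname{var}a+\operatorname{var}b)$.*

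**Proof.** Expansion of $\Pi$ about the means gives
$$\bar p=\Pi(\bar a,\bar b,\bar g)+O(\operatorname{var}a+\operatorname{var}b+\operatorname{var}g).$$
If $d=1$, then $\operatorname{var}g=O(h^2)$, and $\bar g=g(t)+O(h^2)$ because $f$ is Lipschitz. If $d=0$, then $g$ is constant. The log odds ratio is Lipschitz on tables whose cells are at least $c$. □

For a law $G$ on $[-1,1]$, let $P_{N,G}$ be the law of $N$ signs that are independent with mean $\xi$, given $\xi\sim G$.

**Lemma 2.** *There are absolute constants $C_0,c_0>0$ such that, for $0<r\le1$, if $G_0$ is supported on $\{\xi^2\le r\}$ and $\int\xi^2dG\ge C_0r$, then*
$$\sum_iH^2(P_{N_i,G_0},P_{N_i,G})\ge c_0\Lambda(r).$$

**Proof.** For $s\ge0$ put
$$u_s=2^sr,\quad q_s=G(256u_s\le\xi^2<512u_s),\quad Q_s=\sum_{j\ge s}q_j,\quad x_s=\frac{q_su_s}r,\quad X_s=\sum_{j\le s}x_j,$$
and $X_{-1}=0$. Let $C_1$ be a large absolute constant, fixed in Step 1, and take $C_0=256+512(C_1+1)$. Since $\int\xi^2dG\le256r+512r\sum x_s$, we have $\sum x_s\ge C_1+1$.

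Let $y_s$ be the length of $[X_{s-1},X_s]\cap[C_1,C_1+1]$. Then $y_s\le x_s$ and $\sum y_s=1$. From now on only indices with $y_s>0$ are considered. They satisfy $X_s\ge C_1$ and $r\le u_s\le1/256$.

Fix $N\ge2$, and write $H^2=H^2(P_{N,G_0},P_{N,G})$ and $v_s=Nu_s$. It suffices to prove
$$\sum_sy_s\lambda_N(r,u_s)\lesssim H^2. \tag{3}$$
Indeed, the weights do not depend on $N$, so the sum of the left side over the tables is at least $\Lambda(r)$.

*Step 1.* We show that
$$H^2\gtrsim r^2\min(N,1/u_s)^2. \tag{4}$$
Let $k$ be the largest odd integer not exceeding $\min(N,1/u_s)/2$, so that $k\ge\min(N,1/u_s)/6$. The majority of $k$ signs has mean
$$\mu(\xi)=\int_0^\xi(1-z^2)^{(k-1)/2}dz\Big/\int_0^1(1-z^2)^{(k-1)/2}dz .$$
Hence $\mu^2(\xi)\asymp\min(k\xi^2,1)$. The product of the majorities of two disjoint groups of $k$ signs has conditional mean $\mu^2(\xi)$. Under $G_0$ its mean is at most $Ckr$. Under $G$ its mean is at least
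$$ck\int\min(\xi^2,u_s)\,dG\ge ck\sum_{j\le s}q_ju_j\ge ckrC_1 .$$
For $C_1$ large the difference is at least $kr$. The statistic is bounded by one, so $H^2\ge(kr)^2/8$.

*Step 2.* We show that if $v_s>1$ and $Q_s\ge(r/u_s)e^{-v_s}$, then
$$H^2\gtrsim\min(Q_s,\,Q_s^2e^{8v_s}). \tag{5}$$
Drop the index $s$. Let $Z$ be the sum of the signs, let $\mathcal E=\{|Z|\ge8N\sqrt u\}$, and let $F(\xi)$ be the probability of $\mathcal E$ given $\xi$. Hoeffding's inequality gives
$$F(\xi)\le e^{-8v}\ \text{ for }\xi^2\le u,\qquad F(\xi)\ge1-e^{-8v}\ \text{ for }\xi^2\ge256u.$$
For $|\xi|<1$, the likelihood ratio of $|Z|$ relative to $\xi=0$ is $(1-\xi^2)^{N/2}\cosh(Z\operatorname{artanh}\xi)$. It increases with $|Z|$, so $F(\xi)\ge F(0)$ for all $\xi$.

For $\xi^2\le r$, use $|\operatorname{artanh}\xi|\le\sqrt{r/u}\,\operatorname{artanh}\sqrt u$, together with $\cosh(\kappa z)-1\le\kappa^2\cosh z$ for $0\le\kappa\le1$. These give
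$$F(\xi)-F(0)\le\frac ru\,E_{\xi=0}\{\cosh(Z\operatorname{artanh}\sqrt u)1_{\mathcal E}\}=\frac ru(1-u)^{-N/2}F(\sqrt u)\le\frac rue^{-7v}\le Qe^{-6v}.$$
Let $\pi_0,\pi_1$ be the probabilities of $\mathcal E$ under $G_0,G$. Then $\pi_0\le e^{-8v}$ and
$$\pi_1-\pi_0\ge Q(1-2e^{-8v}-e^{-6v})\ge Q/2.$$
Now $H^2\ge(\pi_1-\pi_0)^2/(8\pi_1)$ yields (5).

*Step 3.* Divide the indices into three groups.

(i) If $v_s\le1$, then $\phi_N(u_s)\le v_s^2$, so $\lambda_N(r,u_s)\le N^2r^2\lesssim H^2$ by (4). The weights sum to at most one.

(ii) If $v_s>1$ and $y_s\le e^{-v_s}$, then $y_s\lambda_N(r,u_s)\le(r/u_s)^2$. The sum of these bounds is at most twice the largest one, which is $O(H^2)$ by (4).

(iii) If $v_s>1$ and $y_s>e^{-v_s}$, then $x_s>e^{-v_s}$. Hence (5) applies, and
$$y_s\lambda_N(r,u_s)\le\min(q_s,\,q_s^2e^{2v_s}).$$
The terms with $q_s\ge e^{-8v_s}$ sum to at most $Q_{s_0}$, where $s_0$ is the first such index, and $Q_{s_0}\lesssim H^2$ by (5). Each remaining term is $O(e^{-6v_s}H^2)$ by (5). These are summable because $v_s>1$ doubles with $s$.

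This proves (3). □

**Lemma 3.** *Let $0<r\le1$ and $P(T\in W)\ge w_0>0$. For each table with $N_i\ge2$ and $T_i\in W$, suppose that $N_i$ conditionally independent signs with mean $\xi(T_i)$ are observed. There is a test of $\xi^2\le r$ on $W$ against $E(\xi^2\mid T\in W)\ge C_0r$, depending only on $r,w_0$ and the sizes, whose two error probabilities are at most $\exp\{-c_0w_0\Lambda(r)/2\}$.*

**Proof.** Let $O_i$ be the vector of signs if $T_i\in W$, and a fixed symbol otherwise. Its law is affine in the measure $\nu=wG$, where $w=P(T\in W)$ and $G$ is the law of $\xi(T)$ given $T\in W$. Consider all measures on $[-1,1]$ with mass in $[w_0,1]$. The conditions $\operatorname{supp}\nu_0\subset\{\xi^2\le r\}$ and $\int(\xi^2-C_0r)d\nu_1\ge0$ define two convex, weakly compact sets. We may assume that both are nonempty and that $\Lambda(r)>0$.

If $\nu_0=wG_0$ and $\nu_1=w'G$, the affinity $\rho_i$ between the laws of $O_i$ satisfies
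$$1-\rho_i\ge\sqrt{ww'}\,H^2(P_{N_i,G_0},P_{N_i,G}).$$
Lemma 2 therefore gives $\sum\log\rho_i\le-c_0w_0\Lambda(r)$.

For real functions $\psi_i$ on the finite ranges of the $O_i$, put
$$\Phi(\psi;\nu_0,\nu_1)=\sum_i\{\log E_{\nu_0}e^{\psi_i(O_i)}+\log E_{\nu_1}e^{-\psi_i(O_i)}\}.$$
This function is continuous, convex in $\psi$ and concave in $(\nu_0,\nu_1)$. Letting $\psi_i$ approach half the log likelihood ratio shows that $\inf_\psi\Phi\le2\sum\log\rho_i$.

For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be interchanged (Sion, 1958). So some $\psi$ has $\Phi\le-c_0w_0\Lambda(r)$ for all $\nu_0,\nu_1$. Add a constant to one $\psi_i$ so that the suprema of the two halves of $\Phi$ are equal. Reject when $\sum\psi_i(O_i)>0$, and apply Markov's inequality. □

To use Lemma 3 in Section 2.2, condition on the singletons. From each remaining subject's row indicator subtract an independent Bernoulli$(\hat a)$ variable, and replace a zero by a fair sign. This gives signs with mean $\xi=a-\hat a$. Apply the lemma at $r_1$, with $w_0=2h/B$ if $d=1$ and $w_0=1$ if $d=0$. By (2), each error probability is at most
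$$\epsilon:=\exp\{-cr^{d/2}\Lambda(r)\}.$$

**Proof of Theorem 2.1.** Let $K_W=\sum_{T_i\in W}k_i$. If $d=0$, then $K_W\ge A/r^2$. If $d=1$, then $EK_W\ge cA/r^2$ and $\operatorname{var}K_W\le r^{-2}EK_W$. In both cases $K_W\ge cA/r^2$ with probability at least $1-C/A$.

Given the $T_i$, the variables $U_i,V_i$ are bounded $U$-statistics with variances $O(1/N_i)$. Their means are $e^{g(T_i)}\omega_i$ and $\omega_i$, where $\omega_i=p_{12}(T_i)p_{21}(T_i)\ge c$. Hence, with probability at least $1-C/A$, the $k_i$-weighted averages of $U_i$, $V_i$ and $T_iV_i$ are all within $r$ of their conditional means.

For $d=0$ this gives $\tilde g=g+O(r)$. For $d=1$, let $x_W$ be the mean of the $T_i\in W$ with weights $k_i\omega_i$. Expansion of $e^g$ about $x_W$ gives $\hat g_W=g(x_W)+O(r)$. Also $\hat x_W=x_W+O(r)$, so $\hat g_W=g(\hat x_W)+O(r)$. The two points $\hat x_W$ lie on opposite sides of $t$, within distance $2h$. Linear interpolation thus gives $\tilde g=g(t)+O(r)$. Take $A$ large. □

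**Proof of Theorem 2.2.** With probability at least $1-C/A$, there are at least $cA/r^2$ singletons in $W$. Given their number, the pooled table is multinomial with probabilities $\bar p$. So, with probability at least $1-C/A$, its proportions are within $r$ of $\bar p$ in every cell.

Suppose first that $\operatorname{var}a$ and $\operatorname{var}b$ are both less than $C_0r_1$. On the above event, Lemma 1 gives $|\hat g-g(t)|\le Cr$, so either reported interval covers. Suppose instead that one variance is at least $C_0r_1$. The corresponding alternative then holds whatever $\hat a,\hat b$ may be, and $[-B,B]$ is reported with probability at least $1-\epsilon$.

On $\mathcal P_0$, the same event gives $|a-\hat a|\le2B\sqrt r+2r\le\sqrt{r_1}$ on $W$, and likewise for $b$. Both tests then accept with probability at least $1-2\epsilon$. Take $A$ large. □

**Proof of Theorem 2.3.** The number of singletons in $W$ is of order $n_1r^{d/2}\to\infty$ in probability, and the cells of $\bar p$ are at least $c$. The multinomial central limit theorem therefore holds uniformly on $\mathcal P$, with a standard error of order $(n_1r^{d/2})^{-1/2}$.

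If both variances are less than $C_0r_1$, the bias is $O(r)$ by Lemma 1. This is negligible because $n_1r^{2+d/2}\to0$. Otherwise the check fails with probability at least $1-\epsilon\to1$. Finally, $n_1r^{1+d/2}\to\infty$ gives $|\hat a-\bar a|+|\hat b-\bar b|=o_P(\sqrt r)$. Thus on $\mathcal P_0$ both null hypotheses hold with probability tending to one, uniformly. □

**Proof of Theorem 2.4.** *Upper bound.* By (2), a sufficiently large constant multiple $r$ of $r_*$ either exceeds $r_0$ or satisfies $r^{d/2}J(r)\ge2A$. In the first case use $[-B,B]$. In the second case, Theorem 2.1 or Theorem 2.2 applies.

*Lower bound.* Fix $r<r_*$, so that $r^{d/2}J(r)<1$, and let $0<\eta\le1/16$. Let $P_0\in\mathcal P_0$ have $f\equiv1$ and all cells equal to $1/4$. The alternatives have $f\equiv1$ and $g=\theta$, where
$$\theta\equiv\eta r\quad(d=0),\qquad \theta(x)=\eta r\,\beta\{(x-t)/\sqrt{\eta r}\}\quad(d=1).$$
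Here $\beta$ is a fixed smooth function supported on $[-1,1]$, with $0\le\beta\le1$, $\beta(0)>0$ and $|\beta'|,|\beta''|\le1$.

Code a subject by $(X,Y)\in\{\pm1\}^2$, with law $(1+m_1X+m_2Y+m_3XY)/4$. Put $z=\tanh(\theta/4)$. The vector $m=(0,0,z)$ has log odds ratio $\theta$. Our first alternative uses this vector at every $x$. Jensen's inequality gives $-\log\rho\le\frac12\log(1+\chi^2)$. So, given $T_i=x$, a table of size $N$ has
$$-\log\rho\le Nz^2/2\le N\theta^2. \tag{6}$$

For the second alternative, let $u$ attain $\Lambda(r)$, and put
$$\zeta=\frac u{16},\qquad \pi=\frac z{z+\zeta}\le\frac{4\theta}u\le\frac14,\qquad 4\sigma^2=(1+\zeta)^2-e^{-\theta}(1-\zeta)^2 .$$
Then $\sigma^2\le\zeta+\theta/4\le u/8$. The vectors $(\sigma,-\sigma,-\zeta)$ and $(-\sigma,\sigma,-\zeta)$ define positive tables with margins in $[1/4,3/4]$. Their odds ratio is
$$\frac{(1-\zeta)^2}{(1+\zeta)^2-4\sigma^2}=e^\theta.$$
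Independently for each table, choose each of these vectors with probability $\pi/2$, and choose $(0,0,z)$ otherwise. Then $Em=0$, so a singleton has exactly its law under $P_0$.

For a table of size $N$, let $m'$ be an independent copy of $m$. Given $T_i=x$,
$$\chi^2=E(1+m\cdot m')^N-1=E\phi_N(m\cdot m').$$
We have $|m\cdot m'|\le u$ always, and $|m\cdot m'|\le\theta$ except on an event of probability $\pi^2$. The polynomial $\phi_N$ has nonnegative coefficients and no term of degree less than two. Therefore
$$\chi^2\le\phi_N(\theta)+\pi^2\phi_N(u)\le17(\theta/u)^2\phi_N(u).$$
On the other hand, keeping only the component $(0,0,z)$ and using (6) gives $-\log\rho\le\pi+N\theta^2$. Together these bounds show that
$$-\log\rho\le C\eta\,[\lambda_N(r,u)+Nr^21\{N\ge2\}]. \tag{7}$$

If $d=0$, sum (6) or (7) over the tables. If $d=1$, first use $1-\rho\le\min(1,-\log\rho)$ and integrate over $x$, noting that $\theta$ vanishes outside an interval of length $2\sqrt{\eta r}$. Then sum over the tables. The two alternatives have squared Hellinger distances from $P_0$, for the whole sample, at most
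$$C\sqrt\eta\,r^{d/2}\{D(r)+n_1r^2\}\qquad\text{and}\qquad C\sqrt\eta\,r^{d/2}\{D(r)+\Lambda(r)\},$$
respectively. One of them, say $P_1$, thus has $H^2(P_0,P_1)\le C\sqrt\eta$.

The second alternative is a total variation limit of mixtures of members of $\mathcal P$. To see this, divide $[0,1]$ into $L$ equal cells, and give each cell an independent uniform variable and a fair sign. At $x$, use the exceptional vector with that sign if the uniform variable is below $\pi(x)$, and use $(0,0,z)$ otherwise. Every realization belongs to $\mathcal P$ and has $g=\theta$. The resulting mixture agrees with the second alternative unless two $T_i$ share a cell, which has probability at most $n^2/L$.

Hence every honest interval has $P_1\{\theta(t)\in I\}\ge1-\alpha$. Suppose that $P_0(|I|\le l)\ge1-\alpha$ for some $l<\theta(t)$. Since $I$ also covers $0$ under $P_0$ with probability at least $1-\alpha$, we get $P_0\{\theta(t)\in I\}\le2\alpha$. The total variation distance is then at least $1-3\alpha>1/4$, which is impossible for a small absolute $\eta$. Thus $\mathcal L\ge\theta(t)\ge cr$. Let $r\uparrow r_*$. □

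**Lemma 4.** *Let $r$ be less than a small absolute constant, and let $\ell=\log(1/r)$, $K\ge2$ and $R\ge1$.*

*(a) If at most $M$ subjects are in non-singleton tables and all sizes are at most $K$, then $\Lambda(r)\lesssim M\min(Kr^2,r/\ell^2)$. If these tables have equal sizes, then $\Lambda(r)\le Mr^{3/2}$.*

*(b) The inequality $\Lambda(r)\ge R$ can be achieved with $O\{R/(Kr^2)+R\ell^2/r\}$ subjects in tables of size at most $K$. It can also be achieved with $O(Rr^{-3/2})$ subjects in tables of equal size.*

**Proof.** (a) Taking $u=r$ gives $\lambda_N\le N^2r^2$, so $\Lambda(r)\le MKr^2$. If all sizes equal $N$, taking $u=1$ also gives $\Lambda(r)\le Mr/N$. Hence $\Lambda(r)\le\min(MNr^2,Mr/N)\le Mr^{3/2}$.

For the remaining bound, consider the values $u=2^{-s}\in[\sqrt r,1]$, of which there are at least $\ell/2$. Fix $N$. The values with $Nu\ge\ell/4$ contribute at most $\sum r/u\le8Nr/\ell$ to $\sum_u\lambda_N(r,u)$. For the others, $\phi_N(u)\le Nue^{Nu}\le Nur^{-1/4}$, so they contribute at most $2Nr^{5/4}$. Thus $\sum_u\lambda_N(r,u)\lesssim Nr/\ell$. Sum over the tables and bound the minimum over $u$ by the average, to obtain $\Lambda(r)\lesssim Mr/\ell^2$.

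(b) Design (1) has $O(\ell)$ levels, each using $O(R\ell/r)$ subjects. Given $u\in[r,1]$, take the level with $\tau\le u<2\tau$. Its size $N$ has $Nu\ge4\ell$, so
$$\phi_N(u)\ge2^{Nu}-1-Nu\ge1/r.$$
Hence $\lambda_N(r,u)=r/u\ge r/(2\tau)$, and this level contributes at least $R$.

To respect the bound $K$, put $K'=\min\{K,\lfloor1/(r\ell^2)\rfloor\}$. Remove the levels of size greater than $K'$, and add $\lceil4R/(K'r)^2\rceil$ tables of size $K'$. We use
$$\lambda_N(r,u)\ge\min(r/u,\,N^2r^2/4)\qquad(N\ge2), \tag{8}$$
which follows from $\phi_N(u)\ge\binom N2u^2$. If $u\le1/(K'^2r)$, the added tables contribute at least $R$ by (8). Otherwise $u>\ell^2/K'$. The level needed for $u$ then has size at most $\lceil8K'/\ell\rceil\le K'$, so it has been kept. The added tables use $O\{R/(K'r^2)\}$ subjects, which is within the stated bound.

For equal sizes, take $\lceil4R/r\rceil$ tables of size $\lceil r^{-1/2}\rceil$ and apply (8). □

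**Proof of Theorem 3.1.** By Theorem 2.4 it suffices to evaluate $r_*$. Since $D(r)\le Mr^2$, Lemma 4(a) gives, for small $r$,
$$J(r)\lesssim\min(Sr^2,\ MKr^2,\ Mr/\ell^2)$$
in case (a), and $J(r)\lesssim\min(Sr^2,Mr^{3/2})$ in case (b). The inequality $r^{d/2}J(r)\ge1$ therefore forces $r$ to be at least a constant multiple of the stated order.

Conversely, let $r$ be a large constant multiple of the stated order. If $r$ is not small, the claim follows from $r_*\le1$. Otherwise $n_1r^{2+d/2}\ge1$, because $n_1\ge S/2$. The design of Lemma 4(b) with $R=r^{-d/2}$ uses at most $M$ subjects. For this design $r^{d/2}J(r)\ge1$, so $r_*\le r$. □
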